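# Depth sets the capacity of wide flat minima in overparameterized binary networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning in overparameterized networks is often attributed to rare regions of weight space with high local entropy. We ask how much these regions can store, and whether they must generalize, when the width is unlimited. We study fully connected sign networks of width $n$, with binary weights in every layer, on uniformly random inputs in $\{\pm1\}^D$. A region has flatness $I$ if flipping each weight of its center with a fixed probability destroys the fit with probability $e^{-nI}$. For small fixed $I$, we prove that such regions store $\Theta(D/I)$ random labels with one hidden layer, $D^{\Theta(\ln(1/I))}$ with two, and $e^{\Theta(D)}$ with three or more. The upper bounds hold at every width, and the lower bounds at sufficiently large width.

Depth also governs generalization. With one hidden layer of any width above a multiple of $\ln D$, the regions of maximal local entropy learn, from $O(D)$ examples, every teacher with a bounded number of dense first-layer units. For parity-machine teachers with many units, typical solutions at infinite width remain near chance on the same data. With three or more hidden layers, small flip probability and large width, there are regions that are asymptotically as flat as possible and yet misclassify almost every new input.

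---

A network with many more weights than examples has a vast set of zero-error configurations. Baldassi, Lauditi, Malatesta, Pacelli, Perugini and Zecchina [1] proposed a geometrical account of which ones matter. In a random features model with binary weights, trained on labels from a simpler hidden network, their replica analysis finds two kinds of solutions. The typical ones are isolated and generalize poorly. The atypical ones form dense regions, appear at a separate threshold, and generalize better. Their experiments suggest that this scenario extends to deep networks in which all layers are learned.

If so, flatness should act as a constraint that survives overparameterization. This raises two questions:

(i) Is there a limit, independent of the number of weights, to how many random labels a flat region can store?

(ii) Does maximal local entropy force a network of arbitrary width to learn the hidden rule?

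We answer both for binary networks on random binary inputs. The limit in (i) is linear, polynomial or exponential in the input dimension, according to whether there are one, two, or more hidden layers. The answer to (ii) is positive for one hidden layer and narrow teachers, even in cases where typical solutions learn almost nothing. From three hidden layers on, flatness that is asymptotically optimal against a small flip probability is compatible with test error close to one.

Section I reviews earlier work and defines the model. Section II gives the storage thresholds, and Section III the results on generalization. The appendices contain complete proofs.

## I. Overparameterized binary classifiers with all layers learned

*Related work.* Local entropy was introduced in [2,3]. For binary perceptrons, the isolation of typical solutions [4,5,6] and the existence of rare connected clusters [7] are now theorems. These results concern a single layer and do not address generalization. Known storage results for threshold networks count weights [8,9], and the law of robustness of [10] concerns perturbations of the input. To our knowledge, the depth hierarchy proved here is new.

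The closest results on generalization concern curvature-based flatness of real weights. Wen, Li and Ma [11] showed that the flattest two-layer ReLU networks generalize on XOR data without biases, and need not do so with biases. Vardhan, Taheri and Mazumdar [12] proved that the flattest two-layer homogeneous networks learn multi-index models when approximation error and noise are small. Typical interpolators are studied in [13,14].

Once flatness is converted into a margin, our positive result uses the classical bound for voting classifiers [15,16]. Separations between maximum-margin networks and kernels appear in [17,18]. Here the teacher has no margin bounded away from zero, so we must also store the examples near its decision boundary at optimal cost. Our rule for doing so is in the spirit of the memorization constructions of [19,20].

*The model.* The network $f_W$ has $D$ inputs, $L$ hidden layers of $n$ units each, and one output. Consecutive layers are fully connected. All $N=nD+(L-1)n^2+n$ weights are $\pm1$, all units have the sign activation, and there are no biases. We take $D$ and $n$ odd, so there are no ties and $f_W$ is an odd function.

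The training set consists of $P$ independent copies $(x^\mu,y^\mu)$ of a pair $(x,y)$, with $x$ uniform on $\{\pm1\}^D$ and $y=\pm1$. A *solution* is a configuration that fits all of them.

*Local entropy and flatness.* Fix $\delta\in(0,1/2)$ and put $\rho=1-2\delta$. The *noisy copy* $W'$ of a center $W$ is obtained by flipping each weight independently with probability $\delta$. Let $p(W)$ be the probability that $W'$ is not a solution. If $\mathcal N(W,d)$ counts the solutions at Hamming distance $d$ from $W$, then

$$1-p(W)=\sum_d \delta^d(1-\delta)^{N-d}\,\mathcal N(W,d).$$

Up to an additive constant, the logarithm of this sum is the local entropy with the soft distance constraint of [3]. Maximizing it is the same as maximizing the *flatness*

$$I(W)=-\frac1n\ln p(W),\qquad I^*=\max_W I(W).$$

The scale $n$ is the largest possible. Given the last hidden layer, each term in the output vote is wrong independently with probability at least $\delta$. Hence, even for a single pattern,

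$$p(W)\ge p_n:=\Pr[\mathrm{Bin}(n,\delta)>n/2]=e^{-nI_0+O(\ln n)},\qquad I_0=-\tfrac12\ln(1-\rho^2).\tag{1}$$

The generalization error of the region around $W$ is that of the solutions it contains:

$$\epsilon_g(W)=\Pr[f_{W'}(x)\ne y\mid W'\text{ is a solution}],$$

where $(x,y)$ is a fresh example.

Throughout, $c$ and $C$ are positive constants that depend at most on $\delta$ and may change from line to line. "With high probability" and $o(1)$ refer to $D\to\infty$. The symbol $o_n(1)$ refers to $n\to\infty$ with $D$, $L$ and the data fixed.

## II. Flat minima vs depth: threshold phenomena

*Phase diagram.* At unlimited width, one hidden layer already represents every odd function, so the interpolation threshold does not distinguish between depths. The threshold for the existence of flat regions does.

**Theorem 1.** *Let the labels be independent fair signs, independent of the inputs. There are $I_1,c,C>0$, depending only on $\delta$, such that the following holds for each fixed $I\in(0,I_1]$, with $P_\pm$ given by*

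| hidden layers | $P_-$ | $P_+$ |
|---|---|---|
| $L=1$ | $cD/I$ | $CD/I$ |
| $L=2$ | $D^{c\ln(1/I)}$ | $D^{C\ln(1/I)}$ |
| $L\ge3$ | $e^{cD}$ | $e^{CD}$ |

*If $P\le P_-$, then with high probability $I^*\ge I$ for all sufficiently large $n$. If $P\ge P_+$, then with high probability $I^*<I$ for every $n$.*

*One hidden layer.* The output is a vote among independent noisy units. Flatness $I$ is equivalent to a margin of order $\sqrt I$ for the mean vote, and this margin controls the capacity.

*Two hidden layers.* The first layer transmits the Fourier components of degree $\ell$ with amplitude about $\rho^\ell$. A single linear readout can use them to store many patterns only with a very small margin. We give each second-layer unit its own readout, with random coefficients of mean zero but positive median. The zero mean prevents a perturbation from moving the units coherently, while the positive median makes their majority correct.

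For the converse, flatness implies that the network still fits the data if its first layer is slightly modified. We would like to replace that layer by low-degree polynomials. Such polynomials leave the interval $[-1,1]$, and a threshold unit can be sensitive to an arbitrarily small clipping error. Lemma 8 resolves this: a single bounded vector masks the error for almost all second-layer units, with constants independent of their number.

*Three or more hidden layers.* The first layer is a code sent through a noisy channel, and two further layers suffice to decode it. Exponentially many nearly orthogonal inputs can then be told apart.

## III. Generalization of typical and atypical solutions

*The densest regions.* Let $h(t)=\mathrm{erf}(t/\sqrt2)$ and $h_v(x)=h(v\cdot x/\sqrt D)$. Call the labels *$(B,\eta)$-approximable* if there is a finite sum $g=\sum_i c_ih_{v_i}$ with

$$v_i\in[-\rho,\rho]^D,\qquad \sum_i|c_i|\le B,\qquad \mathbb E\,(y-g(x))^2\le\eta^2 .$$

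The labels may be noisy.

**Theorem 2.** *Let $L=1$. Fix $\alpha_T,B\ge1$ and $\eta,\vartheta\in(0,1]$. Let $P=\lfloor\alpha_TD\rfloor$, and suppose that the labels are $(B,\eta)$-approximable. There is $C'=C'(\delta,\alpha_T,B,\eta)$ such that, with high probability, for every $n\ge C'\ln D$ and every $W$ with $I(W)\ge\vartheta I^*$,*

$$\epsilon_g(W)\le \frac{C}{\sqrt\vartheta}\Big(\eta+\frac{B}{\sqrt{\alpha_T}}\Big).$$

A *$K$-unit teacher* is a rule $y=\Psi(\mathrm{sign}(u_1\cdot x),\dots,\mathrm{sign}(u_K\cdot x))$. Here $\Psi$ is any odd Boolean function, and each $u_k\in\{-1,0,1\}^D$ has an odd number, at least $D/(2K)$, of nonzero entries. This includes the binary perceptron teacher of [1], committee and parity machines, and binary sign networks of any depth with $K$ first-layer units.

**Corollary 3.** *Let $L=1$, and fix $K$ and $\varepsilon>0$. For every fixed $\alpha_T\ge\alpha_0(K,\varepsilon,\delta)$ there is $C'$ such that the following holds for every $K$-unit teacher and $P=\lfloor\alpha_TD\rfloor$. With high probability, at every width $n\ge C'\ln D$, all maximizers of the local entropy have $\epsilon_g\le\varepsilon$.*

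*Typical solutions.* For odd $K$, the *parity machine* is the product of the majorities of $K$ disjoint blocks of inputs. We take blocks of odd size at least $D/(2K)$ and leave at least $K$ inputs unused.

**Proposition 4.** *Let $L=1$, let the teacher be the parity machine with $K$ fixed, and let $P=o(D^{k+1})$ for a fixed integer $k\ge1$. With high probability, the mean test error of a uniformly random solution, in the limit $n\to\infty$, is at least*

$$\frac12-\frac{Ck}{\sqrt K}-o(1).$$

Take $K$ large, then $\alpha_T$ large. For the same wide architecture and the same $\alpha_TD$ examples, typical solutions are then arbitrarily close to chance, while the densest regions are arbitrarily close to perfect.

*Deep architectures.* With more layers, a flat region can be made to predict anything.

**Theorem 5.** *In either case below, the following holds with high probability over the training inputs. There is a set $\mathcal X$, containing a fraction $1-o(1)$ of all inputs, such that for any training labels and any odd $f:\{\pm1\}^D\to\{\pm1\}$ there are centers $W_n$ whose noisy copy equals $f$ on $\mathcal X$ with probability $1-o_n(1)$, and which have the following flatness.*

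*(a) If $L=2$ and $P\le D^k$ for a fixed integer $k\ge1$, then $I(W_n)\ge c^k$ for large $n$.*

*(b) If $L\ge3$ and $P\le e^{cD}$, then $I(W_n)\ge c$ for large $n$. If moreover $\delta\le\delta_0$, an absolute constant, then $p(W_n)=(1+o_n(1))\,p_n$.*

Taking $f$ to be minus the teacher gives test error $1-o(1)$. By (1), the last assertion is optimal: up to a factor $1+o_n(1)$ in $p$, the region is as flat as any region can be for a training set of one example.

## IV. Concluding remarks

For one hidden layer and narrow teachers, the mechanism proposed in [1] holds in a strong form. Local entropy controls capacity at every width, and it can select the teacher when the uniform measure on solutions does not. This control weakens to a polynomial bound with a second hidden layer, and to an exponential one with a third.

The results have several limits. Our flatness requirement is stricter in nature than the monotonicity criterion used in [1], and we do not compute the transition defined there. We do not bound the widths needed in Theorem 5, and we give no efficient algorithm for maximizing local entropy. Finally, Theorem 5 shows that bad flat regions exist. It leaves open whether the exact maximizer, or a uniformly random flat center, generalizes in a deep network.

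## References

1. C. Baldassi, C. Lauditi, E. M. Malatesta, R. Pacelli, G. Perugini, R. Zecchina, *Learning through atypical "phase transitions" in overparameterized neural networks*, arXiv:2110.00683.
2. C. Baldassi, A. Ingrosso, C. Lucibello, L. Saglietti, R. Zecchina, Phys. Rev. Lett. 115, 128101 (2015).
3. C. Baldassi et al., *Unreasonable effectiveness of learning neural networks*, PNAS 113, E7655 (2016).
4. W. Perkins, C. Xu, *Frozen 1-RSB structure of the symmetric Ising perceptron*, STOC (2021).
5. E. Abbe, S. Li, A. Sly, *Proof of the contiguity conjecture and lognormal limit for the symmetric perceptron*, FOCS (2021).
6. S. Gong, S. Li, *Strong freezing in binary perceptron models*, arXiv:2610.06275.
7. E. Abbe, S. Li, A. Sly, arXiv:2111.03084.
8. R. Vershynin, arXiv:2001.06938.
9. S. Rajput, K. Sreenivasan, D. Papailiopoulos, A. Karbasi, arXiv:2106.07724.
10. S. Bubeck, M. Sellke, *A universal law of robustness via isoperimetry*, NeurIPS (2021).
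11. K. Wen, Z. Li, T. Ma, arXiv:2307.11007.
12. H. Vardhan, H. Taheri, A. Mazumdar, arXiv:2606.04429.
13. G. Buzaglo et al., *How uniform random weights induce non-uniform bias*, ICML (2024).
14. A. Y. Chen, A. El Alaoui, *How abundant are good interpolators?*, arXiv:2606.06469.
15. R. Schapire, Y. Freund, P. Bartlett, W. S. Lee, Ann. Statist. 26, 1651 (1998).
16. V. Koltchinskii, D. Panchenko, Ann. Statist. 30, 1 (2002).
17. C. Wei, J. D. Lee, Q. Liu, T. Ma, *Regularization matters*, NeurIPS (2019).
18. L. Chizat, F. Bach, *Implicit bias of gradient descent for wide two-layer neural networks trained with the logistic loss*, COLT (2020).
19. A. Daniely, *Neural networks learning and memorization with (almost) no over-parameterization*, NeurIPS (2020).
20. S. Bubeck, R. Eldan, Y. T. Lee, D. Mikulincer, *Network size and weights size for memorization with two-layers neural networks*, NeurIPS (2020).
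21. R. O'Donnell, *Analysis of Boolean Functions*, Cambridge University Press (2014).
22. C. Borell, Math. Z. 180, 225 (1982); E. Mossel et al., Israel J. Math. 154, 299 (2006).
23. R. Neal, *Bayesian Learning for Neural Networks*, Springer (1996).
24. J. Aspnes, R. Beigel, M. Furst, S. Rudich, Combinatorica 14, 135 (1994).
25. B. Maurey, Astérisque 11 (1974).
26. K. Ball, *The complex plank problem*, Bull. London Math. Soc. 33, 433 (2001).

## Appendix A: Preliminary definitions and tools

Write $\chi_S(x)=\prod_{i\in S}x_i$, and let $w\circ x$ be the coordinatewise product. Majority has the expansion $\sum_{|S|\text{ odd}}M_{|S|}\chi_S$. All these coefficients are nonzero, and $\omega_\ell:=\binom D\ell M_\ell^2\ge c\,\ell^{-3/2}$ for fixed odd $\ell$ and large $D$ [21, §5.3]. A first-layer unit with weights $w$ has mean noisy output $m(w\circ x)$, where

$$m=T_\rho\mathrm{Maj}=\sum_{|S|\text{ odd}}\rho^{|S|}M_{|S|}\chi_S$$

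and $T_\rho$ is the noise operator.

Reverse hypercontractivity [22] states that $\|T_\rho F\|_q\ge\|F\|_r$ for $F\ge0$, $q\le r\le1$ and $\rho^2\le(1-r)/(1-q)$. Take $F=(1\pm\mathrm{Maj})/2$ and $r=-q=b:=(1-\rho^2)/(1+\rho^2)$. This gives

$$\mathbb E\,(1-m^2)^{-b}\le4.\tag{2}$$

Let $s_j$ be independent signs with means $m_j$, let $V=\sum_j(1-m_j^2)$, and let $u$ be a fixed sign vector. The Berry–Esseen theorem gives

$$\Big|\mathbb E\,\mathrm{sign}(u\cdot s)-h\Big(\sum_ju_jm_j/\sqrt V\Big)\Big|\le C/\sqrt V.\tag{3}$$

For an event $E$, and for the relative entropy $\mathrm{kl}$ between signs of given means, we use the standard bounds

$$Q'(E)\ln\frac1{Q(E)}\le \mathrm{KL}(Q'\|Q)+\ln2,\qquad \mathrm{kl}(m'\|m)\le\ln\Big(1+\frac{(m'-m)^2}{1-m^2}\Big).\tag{4}$$

Every odd polynomial is a linear combination of odd powers of linear forms. For odd $\ell$ we have $h^{(\ell)}(0)\ne0$, and $h^{(\ell+1)}$ is bounded. Hence, for $\tau>0$,

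$$\frac1{\tau^\ell h^{(\ell)}(0)}\sum_{j=0}^\ell(-1)^{\ell-j}\binom\ell j h(j\tau z)=z^\ell+O_\ell(\tau|z|^{\ell+1}).\tag{5}$$

Let $\Gamma_\ell(x,x')=\binom D\ell^{-1}\sum_{|S|=\ell}\chi_S(x\circ x')$, and let $\Gamma_\ell$ also denote its Gram matrix on the training inputs. Orthogonality of the $\chi_S$ gives

$$\mathbb E\|\Gamma_\ell-\mathrm{Id}\|_F^2\le P^2\Big/\binom D\ell,\qquad \mathbb E_x\sum_\mu\Gamma_\ell(x^\mu,x)^2=P\Big/\binom D\ell.\tag{6}$$

**Lemma 6.** *Let $X_1,\dots,X_n$ be independent signs with means in $[-\rho,\rho]$, and let $\gamma$ be the positive part of their average mean. Then $\Pr(\sum_jX_j<0)\ge e^{-Cn\gamma^2-C}$.*

*Proof.* The probability is at least $\delta^n$, which suffices if $\gamma\ge(1-\rho)/2$ or if $n$ is bounded. Otherwise, lower every mean by $\gamma$. By (3), the new law gives the event probability at least $1/3$. Its relative entropy is at most $n\gamma^2/(1-\rho^2)$. Apply (4). ∎

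## Appendix B: One hidden layer

### 1. Flatness and margins

Let $\mathcal C$ be the convex hull of the $2^D$ functions $x\mapsto m(w\circ x)$. It is symmetric. The mean vote of the network with rows $w_j$ and output weights $a_j$ is

$$g_W(x)=\frac\rho n\sum_ja_jm(w_j\circ x),$$

which belongs to $\mathcal C$. The *margin* of $g$ is $\min_\mu y^\mu g(x^\mu)$. By Lemma 6,

$$I(W)\ge I\ \text{ and }\ nI\ge C\quad\Longrightarrow\quad g_W\text{ has margin at least }c\sqrt I.\tag{7}$$

Conversely, suppose that $g\in\mathcal C$ has margin $\gamma>0$. Draw the rows independently from the mixture representing $g$, and set $a_j=1$. Hoeffding's inequality gives $\mathbb E\,p(W)\le Pe^{-n\rho^2\gamma^2/2}$, so

$$I^*\ge\rho^2\gamma^2/2-(\ln P)/n.\tag{8}$$

For $v\in[-\rho,\rho]^D$, the function $h_v$ is uniformly within $C/\sqrt D$ of an element of $\mathcal C$. To see this, put $\tau=(1+|v|^2/D)^{-1/2}$ and draw $w$ with independent coordinates of means $\tau v_i/\rho$. Its noisy copy has mean $\tau v$ and total variance $\tau^2D$, so (3) applies.

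### 2. Storing the residuals

**Lemma 7.** *Fix $\alpha_T\ge1$ and $R,\eta>0$, and put $\Lambda=R+\eta\sqrt{\alpha_T}$. Let $(x^\mu,r_\mu)$, $\mu\le P=\lfloor\alpha_TD\rfloor$, be i.i.d., with $x^\mu$ uniform, $|r_\mu|\le R$ and $\mathbb Er_\mu^2\le\eta^2$. With high probability there is a random vector $v\in[-\rho,\rho]^D$ such that, uniformly in $\nu\le P$,*

$$\mathbb E_v\,h_v(x^\nu)=\kappa_\nu r_\nu/\Lambda+o(1)\quad\text{with}\quad\kappa_\nu\ge c.$$

*Proof.* Let $\lambda=c_0/\Lambda$, where $c_0$ is a small constant depending only on $\delta$. Let $\xi,\xi'$ be independent and uniform on $[-1,1]^D$. Expectations below are over $\xi,\xi'$. Put $A_\mu=\xi\cdot x^\mu/\sqrt D$ and $A'_\mu=\xi'\cdot x^\mu/\sqrt D$, and define

$$\theta=-\frac\lambda{\sqrt D}\sum_\mu r_\mu\sin A_\mu\sin A'_\mu\;x^\mu,\qquad v=\frac\rho3(\xi+\xi'+\tanh\theta),$$

with $\tanh$ applied coordinatewise. Fix $\nu$, and let $\theta^\circ,v^\circ$ be obtained by omitting the term $\mu=\nu$.

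Except with probability $e^{-D^{\Omega(1)}}$, the remaining examples have three properties. Their input matrix $X$ has norm $O(\sqrt D)$. Their pairwise overlaps $q=x^\mu\cdot x^{\mu'}/D$ satisfy $|q|\le D^{-2/5}$. Finally, $\sum r_\mu^2\le\Lambda^2D$.

*Size of $\theta^\circ$.* Let $\sigma=\sin(2/\sqrt D)/(2/\sqrt D)=1-O(1/D)$. Then

$$\mathbb E\sin A_\mu\sin A_{\mu'}=\tfrac12\big(\sigma^{D(1-q)/2}-\sigma^{D(1+q)/2}\big)=O(|q|).$$

The off-diagonal terms of $\mathbb E|\theta^\circ|^2/D$ therefore sum to $O(P^2D^{-1}D^{-6/5})=o(1)$. Including the diagonal gives

$$\mathbb E|\theta^\circ|^2/D\le c_0^2+o(1).\tag{9}$$

*Effect of the other examples.* The Jacobian of $(\xi,\xi')\mapsto\theta^\circ$ has norm at most $2\lambda R\|X\|^2/D=O(1)$. Also $\tanh\theta^\circ$ is centered, because it is odd in $\xi$. By the Poincaré inequality on the solid cube, $\tanh\theta^\circ$ and $v^\circ$ have second-moment matrices of norm $O(1)$. Put $t(x)=\tanh\theta^\circ\cdot x/\sqrt D$. It follows that

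$$F_1(x)=(\mathbb E\,t(x)^2)^{1/2},\qquad F_2(x)=\mathbb E\,h_{v^\circ}(x)$$

are $O(D^{-1/2})$-Lipschitz in the Euclidean norm.

Each of the sets $\{F_1^2\le3c_0^2\}$, $\{F_2\le0\}$ and $\{F_2\ge0\}$ contains at least half of $\{\pm1\}^D$. For the first this follows from (9) and Markov's inequality, and for the others from the oddness of $F_2$. The point $x^\nu$ is independent of these sets. By concentration of measure, it lies within Hamming distance $D^{3/4}$ of each, except with probability $3e^{-c\sqrt D}$. Thus

$$F_1(x^\nu)\le2c_0,\qquad F_2(x^\nu)=O(D^{-1/8}).$$

A union bound makes these estimates simultaneous in $\nu$.

*Effect of example $\nu$.* By the mean value theorem,

$$\frac{v\cdot x^\nu}{\sqrt D}=\frac\rho3\big(A_\nu+A'_\nu+t(x^\nu)-\lambda r_\nu\kappa\sin A_\nu\sin A'_\nu\big).$$

Here $\kappa$ is the average over $i$ of $\tanh'$ at points within $c_0/\sqrt D$ of $\theta_i^\circ$. So $0\le\kappa\le1$, and $\mathbb E(1-\kappa)\le3c_0^2$ by (9). Let $\tilde h(z)=h(\rho z/3)$. Since $\lambda|r_\nu|\le c_0$ and $\tilde h''$ is bounded,

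$$\mathbb E\,h_v(x^\nu)=F_2(x^\nu)-\lambda r_\nu\Big(\mathbb E\big[\sin A_\nu\sin A'_\nu\,\tilde h'(A_\nu+A'_\nu)\big]+O(c_0)\Big),$$

with an absolute constant in the $O(c_0)$ term.

In the limit, $A_\nu+A'_\nu$ and $A_\nu-A'_\nu$ are independent copies of $Z\sim N(0,2/3)$. The last expectation therefore tends to $-\frac12\mathrm{Cov}(\cos Z,\tilde h'(Z))$. This is strictly negative, because weighting by the Gaussian function $\tilde h'$ reduces the variance of $Z$ and so increases the mean of $\cos Z$. Taking $c_0$ small proves the lemma. ∎

### 3. Proof of Theorem 1 for $L=1$

Apply Lemma 7 with $r_\mu=y^\mu$ and $R=\eta=1$. It yields an element of $\mathcal C$ with margin $c/\sqrt{\alpha_T}$. By (8), $I^*\ge c/\alpha_T$ for large $n$. Since $I^*$ is nonincreasing in $P$, the lower bound follows.

For the upper bound, Hoeffding's inequality and a union bound over $w$ show that, with high probability, no element of $\mathcal C$ has margin above $2\sqrt{D/P}$. By (7), this excludes flatness $I$ when $P\ge P_+$ and $nI\ge C$. The remaining widths have at most $2^{CD/I}$ configurations in total, each a solution with probability $2^{-P}$. After enlarging the constant in $P_+$, with high probability none is a solution. ∎

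### 4. Proof of Theorem 2

Apply Lemma 7 with $r=y\,|y-g(x)|$ and $R=2B$. Since $yg\ge1-|y-g|$, the function $g+(\Lambda/c)\,\mathbb E_vh_v$ has margin at least $1-o(1)$. Dividing by $B+\Lambda/c$ shows that $\mathcal C$ contains a function with margin

$$\gamma=c/(B+\eta\sqrt{\alpha_T}).$$

By (8), $I^*\ge\rho^2\gamma^2/4$ for $n\ge C'\ln D$. By (7), every $W$ with $I(W)\ge\vartheta I^*$ has a mean vote of margin at least $\gamma'=c\sqrt\vartheta\,\gamma$.

The class $\mathcal C$ has Rademacher complexity at most $2\sqrt{D/P}$. The margin bound [15,16] thus states that, with probability at least $1-e^{-D}$, every $\tilde g\in\mathcal C$ of margin at least $\gamma'$ satisfies

$$\Pr[y\tilde g(x)\le\gamma'/2]\le C\sqrt{D/P}\,/\gamma'.$$

Where $yg_W(x)>\gamma'/2$, the noisy copy errs with probability at most $e^{-n\gamma'^2/8}=o(1)$. Conditioning on its being a solution changes the error by $o(1)$, since $p(W)=o(1)$. ∎

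### 5. Proof of Corollary 3

Each $z_k=u_k\cdot x/|u_k|$ converges to a standard normal, with all its moments, uniformly over teachers. Write $\Psi$ as an odd multilinear polynomial, and replace the sign function by an odd polynomial close to it in Gaussian $L^{2K}$. By Hölder's inequality, this gives an odd polynomial $Q$, independent of $D$, with $\|y-Q(z)\|_2\le\eta/2$ for large $D$.

Expand $Q$ in odd powers of linear forms $t\cdot z$. Each form equals $v\cdot x/\sqrt D$ with $\|v\|_\infty\le\sqrt{2K}\,\|t\|_1$. By (5) with small $\tau$, the labels are $(B,\eta)$-approximable for some $B=B(K,\eta,\delta)$. Apply Theorem 2, choosing first $\eta$ and then $\alpha_0$. ∎

## Appendix C: Typical solutions

*Proof of Proposition 4.* For uniform $W$ and $n\to\infty$, the central limit theorem shows, as in [23], that $f_W$ converges in law to the sign of

$$F(x)=\sum_{|S|\text{ odd}}M_{|S|}Z_S\chi_S(x),$$

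where the $Z_S$ are independent standard normals.

Take $\ell=2k+3$. On the training set, the covariance of $F$ dominates $\omega_\ell\Gamma_\ell$. By (6), it therefore dominates $\frac12\omega_\ell\mathrm{Id}$ with high probability. It has unit diagonal, so its determinant is at most one. Integrating the Gaussian density over $\{0<y^\mu F(x^\mu)<1\text{ for all }\mu\}$ shows that $F$ fits the data with probability at least $e^{-O(P)}$.

Write $F=F_0+F_1$, where $F_1$ collects the terms with $k<|S|<D-k$. The variance $\sigma^2$ of $F_1(x)$ is at least $\omega_\ell$. Fix $\tau>0$, and let $\psi$ be the ramp that is $0$ below $-\tau$ and $1$ above $0$. The accuracy of $\mathrm{sign}\,F$ is at most $A=\mathbb E_x\psi(yF(x))$. Given $F_0$, the variable $A$ is Lipschitz in the remaining $Z_S$, with constant $\tau^{-1}\binom D{k+1}^{-1/2}$. Its conditional mean is at most

$$\Pr_{x,Z}\big[y\,(F_0(x)+\sigma Z)>0\big]+\tau/\sigma,$$

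with $Z$ standard normal.

Attach a distinct unused coordinate to each block. Flipping a block together with its coordinate reverses $y$ and preserves $\chi_{[D]}$. These $K$ flips partition the inputs into $K$-dimensional cubes. On each cube, $y$ is the parity up to sign. Also $F_0=Q+\chi_{[D]}Q'$ with $Q,Q'$ of degree at most $k$, so $F_0$ has degree at most $k$ on each cube.

A polynomial of degree $k<K$ disagrees in sign with parity on at least $\sum_{i\le(K-k-1)/2}\binom Ki$ points [24]. The displayed probability is therefore at most $1/2+Ck/\sqrt K$. Gaussian concentration gives

$$\Pr\Big[A>\tfrac12+\tfrac{Ck}{\sqrt K}+\tfrac\tau\sigma+\tau\Big]\le\exp\Big(-\tfrac{\tau^4}2\tbinom D{k+1}\Big).$$

This remains $o(1)$ after division by $e^{-O(P)}$, and $\tau$ was arbitrary. ∎

## Appendix D: Two hidden layers

### 1. Proof of Theorem 5(a) and of the lower bound in Theorem 1

Take $\ell=2k+1$. By (6), $\|\Gamma_\ell-\mathrm{Id}\|_F=o(1)$ with high probability, and

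$$\mathcal X=\Big\{x:\sum_\mu\Gamma_\ell(x^\mu,x)^2\le10^{-4}\Big\}$$

has measure $1-o(1)$. Put

$$\psi_\mu(w)=\binom D\ell^{1/2}\Gamma_\ell(w,x^\mu),\qquad \lambda=\rho^\ell M_\ell\binom D\ell^{1/2},$$

so that $\lambda^2\ge c^k$. For uniform $w$,

$$\mathbb E\,\psi_\mu\psi_\nu=\Gamma_\ell(x^\mu,x^\nu),\qquad \mathbb E\,\psi_\mu(w)\,m(w\circ x)=\lambda\Gamma_\ell(x^\mu,x).$$

Let the first-layer rows $w_j$ run cyclically through $\{\pm1\}^D$. For a first-layer output $s$, define $T\in\mathbb R^P$ by

$$T_\mu=\frac1{n\lambda}\sum_j\psi_\mu(w_j)s_j.$$

On input $x$, we have $\mathbb ET_\mu=\Gamma_\ell(x^\mu,x)+o_n(1)$. For every unit vector $e$ and large $n$, $\sum_j(e\cdot\psi(w_j))^2\le2n$. Hoeffding's inequality and a $\frac12$-net of the sphere give

$$\Pr(|T-\mathbb ET|\ge t)\le5^Pe^{-n\lambda^2t^2/16}.\tag{10}$$

Set all output weights to $+1$. Draw the second-layer rows independently, each of one of two kinds.

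*Memory rows*, with probability $9/10$. Draw independent $z_\mu$, equal to $1$ with probability $2/3$ and to $-2$ otherwise. Then draw independent weights with means $4\sum_\mu y^\mu z_\mu\psi_\mu(w_j)/(\rho\lambda\sqrt n)$, which lie in $[-1,1]$ for large $n$. By (3), uniformly in $s$, the noisy unit has mean output

$$\mathbb E_z\,h\Big(4\sum_\mu y^\mu z_\mu T_\mu\Big)+o_n(1).\tag{11}$$

*Target rows*, with probability $1/10$. Let $U=\sum_{|S|\text{ odd}}\hat f(S)\chi_S/(\rho^{|S|}M_{|S|})$, so that $\mathbb E_wU(w)m(w\circ x)=f(x)$. Draw independent weights with means $U(w_j)/\|U\|_\infty$. By the law of large numbers, the noisy unit outputs $f(x)$ with probability $1-o_n(1)$.

Suppose that $T$ is within $1/20$ of the $\nu$th basis vector. Then $y^\nu\sum_\mu y^\mu z_\mu T_\mu-z_\nu$ has mean zero and variance at most $1/200$. Hence $y^\nu\sum_\mu y^\mu z_\mu T_\mu\ge1/2$ with probability at least $2/3-1/50$. As $h(2)>0.95$, the product of $y^\nu$ and (11) exceeds $1/4$.

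Given such an $s$, the $n$ terms of the output vote are independent, with mean at least $\rho(9/40-1/10)=\rho/8$ in the direction of $y^\nu$. With (10), this gives

$$\mathbb E\,p(W)\le P\big(5^Pe^{-c\lambda^2n}+e^{-\rho^2n/128}\big).$$

For $x\in\mathcal X$, we have $|T|\le1/100+o_n(1)$ in probability. Then (11) has absolute value at most $4\sqrt2\,|T|+o_n(1)<0.06$. The target rows therefore decide the vote, and the output is $f(x)$ with probability $1-o_n(1)$.

Markov's inequality selects a center with both properties, proving Theorem 5(a). Taking the largest $k$ with $c^k\ge I$ gives the lower bound in Theorem 1. ∎

### 2. The masking lemma

The next lemma is a variant of Maurey's extension of Grothendieck's theorem to $L^r$ with $r<1$ [25]. Maximizing a product of linear forms is an idea familiar from plank problems [26]. We give a direct proof.

**Lemma 8.** *For any distribution $\pi$ on $\{\pm1\}^n$ there is $\xi\in[-1,1]^n$ such that every random vector $e$ with $\max_j\mathbb Ee_j^2\le\eta^2$ satisfies*

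$$\mathbb E_{u\sim\pi}\,\mathbb E_e\,\Big|\frac{u\cdot e}{u\cdot\xi}\Big|^{1/2}\le C\sqrt\eta .$$

*The constant is absolute.*

*Proof.* Let $\xi$ maximize $\mathbb E_\pi\ln|u\cdot\xi|$ over $[-1,1]^n$. The maximum is attained and finite, so $u\cdot\xi\ne0$ on the support of $\pi$. Write $\bar u=u/(u\cdot\xi)$. For $\zeta\in[-1,1]^n$ and real $t$, comparison with $(\xi+t\zeta)/(1+|t|)$ gives

$$\mathbb E_\pi\ln|1+t\,\bar u\cdot\zeta|\le\ln(1+|t|).$$

Average over $t=\tau Y$, with $Y$ standard Cauchy. Since $\mathbb E\ln|1+aY|=\frac12\ln(1+a^2)$ and $\mathbb E|Y|^{3/4}<\infty$,

$$\mathbb E_\pi\ln\big(1+\tau^2(\bar u\cdot\zeta)^2\big)\le C\tau^{3/4}.$$

Thus $\pi(|\bar u\cdot\zeta|\ge1/\tau)\le C\tau^{3/4}$. Integrating this tail gives

$$\mathbb E_\pi|\bar u\cdot\zeta|^{1/2}\le C\qquad\text{for all }\zeta\in[-1,1]^n.\tag{12}$$

Let $A$ be the supremum of $\mathbb E_\pi(\bar u^{\mathsf T}\Sigma\bar u)^{1/4}$ over positive semidefinite $\Sigma$ with diagonal entries at most one. It is finite. For $G\sim N(0,\Sigma)$ we have $\mathbb E|\bar u\cdot G|^{1/2}=c_0(\bar u^{\mathsf T}\Sigma\bar u)^{1/4}$, with $c_0>0$ absolute.

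Write $G=G'+G''$, where $G'$ is $G$ clipped coordinatewise to $[-R,R]$. Choose the absolute constant $R$ so that $\mathbb E(G_j'')^2\le(c_0/2)^4$. Apply (12) to $G'/R$. To $G''$, apply Jensen's inequality and the definition of $A$. Taking the supremum over $\Sigma$ yields

$$c_0A\le C\sqrt R+c_0A/2.$$

So $A\le C$. Jensen's inequality with $\Sigma=\mathbb E\,ee^{\mathsf T}/\eta^2$ finishes the proof. ∎

### 3. Proof of the upper bound in Theorem 1

Fix $\varepsilon\in(0,1/6)$, to be chosen in terms of $I$. Let $k$ be the least integer with $\rho^k\le\varepsilon^4$. By monotonicity it suffices to treat $P=D^{2k+2}$. Angle brackets denote averages over the training set.

*Step 1: two estimates on the inputs.* Let $\varphi$ be the part of $m$ of degree at most $k$. Then $\mathbb E(m-\varphi)^2\le\varepsilon^8$ and $|\varphi|\le(D+1)^{k/2}$. Define

$$\Delta=\min(2,|m-\varphi|+2\varepsilon),\qquad \kappa=\ln\Big(1+\frac{\Delta^2}{1-m^2}\Big).$$

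Using $\ln(1+t)\le(2/b)t^{b/2}$, Cauchy–Schwarz and (2), we get $\mathbb E\kappa\le C\varepsilon^b$. Also $\kappa\le CD$, since $1-m^2\ge\delta^D$. Hoeffding's inequality and a union bound show that, with high probability, for all $w\in\{\pm1\}^D$,

$$\langle(m-\varphi)^2(w\circ x)\rangle\le2\varepsilon^8,\qquad\langle\kappa(w\circ x)\rangle\le C\varepsilon^b.\tag{13}$$

*Step 2: modifying the first layer.* Suppose that $I(W)\ge I$ and $nI\ge C$. Let $\pi$ be the law of a uniformly chosen noisy second-layer row, multiplied by its noisy output weight. Given the first-layer output $s$, the terms of the output vote are independent. Their means lie in $[-\rho,\rho]$ and have average

$$\Phi(s)=\mathbb E_{u\sim\pi}\,\mathrm{sign}(u\cdot s).$$

Put $\gamma=c\sqrt I$. By Lemma 6, whenever $y\Phi(s)<\gamma$ the network errs with conditional probability at least $e^{-nI/2}$. So, on each training example,

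$$\Pr[y\Phi(s)<\gamma]\le e^{-nI/2}.\tag{14}$$

Take $\xi$ from Lemma 8, and let $t$ be uniform on $[-1,1]$. Let $\mathrm{clip}$ denote projection onto $[-1,1]$, and define

$$\varphi_j(x)=(1-\varepsilon)\,\varphi(w_j\circ x),\qquad \bar\varphi_j(x)=(1-\varepsilon)\,\mathrm{clip}\,\varphi(w_j\circ x).$$

Let $Q_{x,t}$ be the law of independent signs with means $\bar\varphi_j(x)+\varepsilon^2t\xi_j$. These means differ from the true ones by at most $\Delta(w_j\circ x)$. Hence (4), (13) and (14) give

$$\big\langle y\,\mathbb E_t\mathbb E_{Q_{x,t}}\Phi\big\rangle\ge\gamma-C(\varepsilon^b+1/n)/I.\tag{15}$$

*Step 3: the modified network has low complexity.* For real $a,V$ and standard normal $Z$, let

$$H(a,V)=\mathbb E\,\mathrm{sign}(a|a|+VZ|Z|).$$

For $V>0$ this equals $h(a/\sqrt V)$. Since $zh'(z)$ is bounded and $|H|\le1$, for $V_0>0$ and any real $V$ we have

$$|H(a,V)-H(a,V_0)|\le C|V/V_0-1|.\tag{16}$$

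Let $e_j=\bar\varphi_j-\varphi_j$. Since $|m|\le1$, we have $|e_j|\le|m-\varphi|(w_j\circ x)$, so $\langle e_j^2\rangle\le2\varepsilon^8$. Put

$$V_0=\sum_j(1-\bar\varphi_j^2)\ge\varepsilon n,\qquad V_1=\sum_j(1-\varphi_j^2),\qquad A_{u,t}=\sum_ju_j\varphi_j+\varepsilon^2t\,u\cdot\xi .$$

We make three replacements.

1. The total variance of $Q_{x,t}$ is within $3\varepsilon^2n$ of $V_0$. By (3) and (16), $\mathbb E_{Q_{x,t}}\mathrm{sign}(u\cdot s)$ is within $C\varepsilon+C/\sqrt{\varepsilon n}$ of $H(A_{u,t}+u\cdot e,V_0)$.

2. The function $H(\cdot,V_0)$ increases from $-1$ to $1$, so $\int|H(a+d,V_0)-H(a,V_0)|\,da=2|d|$. After averaging over $t$, dropping $u\cdot e$ therefore costs at most
$$\min\Big(2,\frac{|u\cdot e|}{\varepsilon^2|u\cdot\xi|}\Big)\le\frac{\sqrt2}\varepsilon\Big|\frac{u\cdot e}{u\cdot\xi}\Big|^{1/2}.$$
By Lemma 8, the average of this over $u$ and the training set is at most $C\varepsilon$.

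3. We have $\langle|V_1-V_0|\rangle\le\sum_j\langle|e_j|(2+|e_j|)\rangle\le C\varepsilon^4n$. By (16), replacing $V_0$ by $V_1$ costs at most $C\varepsilon^3$ on average.

Thus the left side of (15) is within $C\varepsilon+C/\sqrt{\varepsilon n}$ of $\langle y\,\mathbb E_{u,t}H(A_{u,t},V_1)\rangle$. The function $\mathbb E_{u,t}H(A_{u,t},V_1)$ is an average of functions $\mathrm{sign}(A|A|+A')$, where $A$ and $A'$ are polynomials in $x$ of degrees at most $k$ and $2k$.

*Step 4: counting.* Such a function is determined by the signs of $A$, $A'+A^2$ and $A'-A^2$. These polynomials lie in a linear space of dimension $r\le(D+1)^{2k}$. A space of this dimension realizes at most $(2P+1)^r$ sign vectors on $P$ points, zeros included. So there are at most $(2P+1)^{3r}=e^{o(P)}$ possible restrictions to the training set.

By Hoeffding's inequality over the labels, with high probability all of them have correlation $o(1)$ with $y$. Neither this event nor (13) depends on $n$ or $W$. We conclude that

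$$c\sqrt I\le C(\varepsilon^b+1/n)/I+C\varepsilon+C/\sqrt{\varepsilon n}+o(1).$$

Choose $\varepsilon=I^{C_1}$, with $C_1=C_1(\delta)$ large and $I\le I_1\le1/2$. Then $k=O(\ln(1/I))$, and the inequality fails for all $n\ge n_0(I,\delta)$. The smaller widths have $2^{O(D)}$ configurations in total, so with high probability they contain no solution. ∎

## Appendix E: Three or more hidden layers

If $P\ge4^D$, then with high probability some input appears with both labels. This gives the upper bound in Theorem 1. The lower bound follows from Theorem 5(b), which we now prove. By oddness, we may replace $x^\mu$ by $y^\mu x^\mu$ and assume that all labels are $+1$.

*The first layer as a code.* Let the first-layer rows run cyclically through $\{\pm1\}^D$. Let $\hat s(w)$ be the average noisy output of the units with row $w$, so that $\hat s\in[-1,1]^{2^D}$. Write $m_x(w)=m(w\circ x)$ and

$$J_x(\hat s)=\mathbb E_w\,\mathrm{kl}(\hat s(w)\|m_x(w)).$$

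For $J>0$, the set $\mathcal K_x=\{J_x\le J\}$ is compact and convex, contains $m_x$, and satisfies $\mathcal K_{-x}=-\mathcal K_x$. By the method of types, on input $x$,

$$\Pr(\hat s\notin\mathcal K_x)\le e^{-n(J-o_n(1))}.\tag{17}$$

The quantity $\mathbb E_w\ln(1-m_x^2)$ does not depend on $x$. Therefore

$$J_{x'}(\hat s)-J_x(\hat s)=\mathbb E_w\,\hat s\,(\mathrm{artanh}\,m_x-\mathrm{artanh}\,m_{x'})$$

is a linear form in $\hat s$. Jensen's inequality gives $J_x+J_{x'}\ge2\mathcal B(x,x')$, where $\mathcal B(x,x')=\mathbb E_w\,d(m_x,m_{x'})$ and

$$d(a,a')=-\ln\tfrac12\Big(\sqrt{(1+a)(1+a')}+\sqrt{(1-a)(1-a')}\Big)\ge0$$

is the Bhattacharyya distance. If $\mathcal B(x,x')>J$, the linear form is positive on $\mathcal K_x$ and negative on $\mathcal K_{x'}$. In that case neither set contains the origin, and no ray from the origin meets both.

Let $\beta=\rho/\sqrt{1-\rho^2}$. By (3), $m_x(w)=h(\beta\,w\cdot x/\sqrt D)+o(1)$. As $D\to\infty$ and $x\cdot x'/D\to0$, the central limit theorem and Fatou's lemma give

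$$\liminf\mathcal B(x,x')\ge\mathcal B_\infty:=\mathbb E\,d(h(\beta Z),h(\beta Z'))>0,$$

with $Z,Z'$ independent standard normals. Put $J=\mathcal B_\infty/2$. There is then $\tau=\tau(\delta)>0$ such that $\mathcal B(x,x')>J$ whenever $|x\cdot x'|\le\tau D$ and $D$ is large.

The event $\{Z>1,Z'<-1\}$ shows that $\mathcal B_\infty$ is at least an absolute multiple of $\beta^2/4-\ln2$. On the other hand, $I_0=\frac12\ln(1+\beta^2)$. So $J>I_0$ for $\delta\le\delta_0$.

For $P\le e^{\tau^2D/8}$, with high probability $|x^\mu\cdot x^\nu|\le\tau D$ for all $\mu\ne\nu$. The set $\mathcal X=\{x:|x\cdot x^\mu|\le\tau D\text{ for all }\mu\}$ has measure $1-o(1)$. Define the compact set

$$\mathcal K=\bigcup_\mu\mathcal K_{x^\mu}\ \cup\ \{m_x:x\in\mathcal X,\ f(x)=1\}.$$

No ray meets both $\mathcal K$ and $-\mathcal K$. The separation above covers all but two cases. First, a ray meeting $\mathcal K_{x^\mu}$ and its negative would put the origin in $\mathcal K_{x^\mu}$, by convexity. Second, if $m_x$ is a positive multiple of $-m_{x'}$, their degree-one Fourier coefficients give $x=-x'$. This contradicts $f(x)=f(x')=1$.

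*The second layer as a decoder.* The radial projection of $\mathcal K$ onto the unit sphere is compact and disjoint from its negative. Hence some odd continuous function on the sphere is positive on it. By the Weierstrass theorem and (5), we may take this function to be a finite sum $\sum_ic_ih(t_i\cdot e)$. Since $h$ is odd, we may also take the $c_i$ positive with sum one.

For a unit vector $e$ and a standard Gaussian vector $G$, we have $h(t\cdot e)=\mathbb E\,\mathrm{sign}((t+G)\cdot e)$. We thus obtain a random vector $\theta$ and a number $\gamma>0$ with $\Pr(\theta\cdot\hat s>0)\ge\frac12+2\gamma$ for all $\hat s\in\mathcal K$.

By the uniform law of large numbers for halfspaces, there is a finite list $\theta_1,\dots,\theta_R$ such that, for each $\hat s\in\mathcal K$, at least a fraction $\frac12+\gamma$ of them satisfy $\theta_r\cdot\hat s>0$. Rescale so that $\|\theta_r\|_\infty\le1$. By compactness, the same fraction satisfy $\theta_r\cdot\hat s\ge\kappa$, for some $\kappa>0$ and all $\hat s$ in a neighborhood of $\mathcal K$. None of these choices depends on $n$.

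Assign the indices $r$ cyclically to the second-layer units. Draw all their weights independently, with means $\theta_r(w_j)$. Set all weights in later layers to $+1$.

*The failure probability.* Below, $a>0$ denotes constants independent of $n$. Condition on first-layer outputs with $\hat s\in\mathcal K$ for every training example.

By Hoeffding's inequality, a unit with $\theta_r\cdot\hat s\ge\kappa$ outputs $-1$ with probability at most $e^{-an}$, independently of the other units. So, except with probability $e^{-an^2}$ for large $n$, the second-layer outputs sum to at least $\gamma n/2$ on every training example.

Given this event, each unit of the next layer outputs $+1$ on all training examples except with probability $Pe^{-an}$, again independently. The lower bound on the sum therefore propagates through any further layers, with the same kind of exceptional probability.

Call a unit of the last hidden layer *bad* if its output weight is flipped, or if it outputs $-1$ on some training example. Given a preceding layer that satisfies the bound, units are bad independently with probability at most $\delta+Pe^{-an}$. A majority of them is bad with probability at most $(1+Pe^{-an}/\delta)^np_n$. Together with (17), this gives

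$$\mathbb E\,p(W)\le\bar p_n:=(1+o_n(1))\,p_n+e^{-n(J-o_n(1))}.$$

On an input $x\in\mathcal X$, we have $\hat s\to m_x$ in probability. The same argument, with oddness, shows that the output is $f(x)$ with probability $1-o_n(1)$.

Let $q(W)$ be the probability that the noisy copy differs from $f$ somewhere on $\mathcal X$. Choose $\varepsilon_n\downarrow0$ with $\mathbb Eq(W)\le\varepsilon_n^2$. The variable $p(W)/\bar p_n+q(W)/\varepsilon_n$ has mean at most $1+\varepsilon_n$. So some center $W_n$ has

$$p(W_n)\le(1+\varepsilon_n)\,\bar p_n,\qquad q(W_n)=o_n(1).$$

Hence $I(W_n)\ge\min(J,I_0)-o_n(1)$. For $\delta\le\delta_0$ we have $J>I_0$, and together with (1) this gives $p(W_n)=(1+o_n(1))\,p_n$. ∎
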